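# A SHORT PROOF OF THE AVERAGE RISK THEOREM FOR REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted focused information criterion (wFIC) of Claeskens and Hjort rests on a formula for the limiting weighted quadratic risk of submodel, post-selection, and model average estimators. We give a short proof of this formula for smooth parametric models with independent observations and consistent likelihood estimators, under local misspecification. One completed square replaces the matrix calculations, and one inequality links each fitted model to a nearest point in Euclidean space. The same inequality yields the relation to the Akaike criterion. It also yields convergence of the expected loss, under compactness, identifiability, and moment and boundedness conditions. Selection by the wFIC itself is covered when the limiting criterion has an almost surely unique minimizer.

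## 1. INTRODUCTION

A regression model is usually chosen in order to estimate something, and its merit depends on what that is. The focused information criterion (Claeskens and Hjort, 2003) therefore ranks models by the estimated mean squared error of one chosen estimand. The wFIC of Claeskens and Hjort (2008), henceforth CH, does the same for a weighted family of estimands. It contains the Akaike information criterion (AIC), essentially, as a special case.

CH do not display a numbered theorem. Their main result is the limit distribution of the weighted loss and the formula for its mean. It is given for a fixed submodel in their equations (11)–(13), and for data-dependent choices in their equations (17)–(18). We call this the average risk theorem.

Their derivation imports the theory of Hjort and Claeskens (2003a), which finds the biased limit of the score, solves the likelihood equations in each submodel, and rearranges the partitioned inverses. The case without common parameters and the AIC are handled by further expansions. Convergence of the expected loss is asserted under unspecified conditions. The recent review by Claeskens and Hjort (2026) builds on the same theory.

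Here we center the likelihood at the true parameter. The score then has no bias, and misspecification merely translates the candidate subspaces. Comparing the likelihood at two points shows that each estimator is close to an orthogonal projection, and completing a square identifies that projection. No likelihood equation is solved, and no separate argument for the root-$n$ rate is needed. The devices are classical and are credited in Section 7. The contribution is the economy with which they give the whole theorem.

Section 2 states the theorem, and Section 3 proves the limit distribution and the risk formula. Section 4 treats the expected loss. The wFIC and the AIC are the subject of Section 5, and Section 6 checks the conditions for generalized linear models (GLMs). Section 7 discusses related work.

## 2. THE AVERAGE RISK THEOREM

### 2.1. The Framework

Let $Y_1,\dots,Y_n$ be independent with densities $f_i(y,\alpha)$, where $\alpha=(\theta,\gamma)\in\Theta\subset\mathbb R^{p+q}$. Fixed covariates are absorbed in the index $i$, and random ones may be included in $Y_i$. The parameter $\theta$ is common to all models. We allow $p=0$, in which case the corresponding blocks below are absent. The true parameter is

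$$\alpha_n=(\theta_0,\gamma_0+\delta/\sqrt n),$$

where $\delta$ is fixed and $\alpha_0=(\theta_0,\gamma_0)$ is interior to $\Theta$. Write $\ell_n$ for the log-likelihood, $H_n=-n^{-1}\ell_n''$, and $B(r)$ for the closed ball of radius $r$ around $\alpha_0$.

Model $S\subset\{1,\dots,q\}$ imposes $\gamma_j=\gamma_{0,j}$ for $j\notin S$, and $\hat\alpha_S$ maximizes $\ell_n$ under this restriction. The wide model has no restriction, and $\hat\delta=\sqrt n(\hat\gamma_{\rm wide}-\gamma_0)$.

The estimands $\mu(\alpha,u)$ are weighted by a possibly random measure $W_n$. Given data-dependent model weights $c_n(S)$ that sum to one over the candidate models, put

$$\mu^*(u)=\sum_S c_n(S)\mu(\hat\alpha_S,u),\qquad L_n=n\int\{\mu^*(u)-\mu(\alpha_n,u)\}^2\,dW_n(u).$$

Indicator weights give post-selection estimators, and constant indicator weights give a fixed submodel. Let $\dot\mu(\alpha,u)$ be the gradient in $\alpha$, and write $\dot\mu(u)=\dot\mu(\alpha_0,u)$.

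We use the following regularity conditions.

**(C1)** The scores $s_i=\partial\log f_i(Y_i,\alpha_n)/\partial\alpha$ have mean zero and satisfy the Lindeberg condition, and $n^{-1}\sum_i\operatorname{Var}s_i\to J$, a positive definite matrix.

**(C2)** On a fixed neighborhood of $\alpha_0$, $\ell_n$ is twice continuously differentiable. Whenever $r_n\to0$, $\sup_{B(r_n)}|H_n(\alpha)-J|\to_p0$.

**(C3)** For the candidate models and the wide model, $\hat\alpha_S$ exists with probability tending to one, and $\hat\alpha_S\to_p\alpha_0$.

**(C4)** On a fixed neighborhood of $\alpha_0$, every $\mu(\cdot,u)$ is continuously differentiable. Moreover, $\Omega_n=\int\dot\mu(u)\dot\mu(u)^t\,dW_n\to_p\Omega$, a fixed matrix. Whenever $r_n\to0$, the function $\Delta_n(u)=\sup_{B(r_n)}|\dot\mu(\alpha,u)-\dot\mu(u)|$ satisfies $\int\Delta_n^2\,dW_n\to_p0$.

One more condition is used, but only for convergence of expectations.

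**(M)** The set $\Theta$ is compact and convex. Each $\log f_i$ is three times continuously differentiable on $\Theta$, with derivatives of orders one to three bounded by $m_i(Y_i)$, where $\sup_{n,i}\mathrm E\,m_i(Y_i)^4<\infty$. For each $r>0$,

$$\liminf_{n\to\infty}\ \inf_{\alpha\in\Theta,\ |\alpha-\alpha_0|\ge r}n^{-1}\mathrm E\{\ell_n(\alpha_n)-\ell_n(\alpha)\}>0.$$

Finally, each $\mu(\cdot,u)$ is continuously differentiable on $\Theta$, and both the $|c_n(S)|$ and $\int\sup_\Theta|\dot\mu(\alpha,u)|^2\,dW_n$ are bounded by a constant.

### 2.2. The Result

Partition $J$ and $\Omega$ according to $(\theta,\gamma)$, and let $\pi_S$ extract the coordinates in $S$ from a $q$-vector. Define

$$K=(J_{11}-J_{10}J_{00}^{-1}J_{01})^{-1},\qquad F=\begin{pmatrix}J_{00}^{-1}J_{01}\\-I_q\end{pmatrix},\qquad A=F^t\Omega F,$$

$$K_S=(\pi_SK^{-1}\pi_S^t)^{-1},\qquad G_S=\pi_S^tK_S\pi_SK^{-1},\qquad r_0=\operatorname{Tr}(\Omega_{00}J_{00}^{-1}),$$

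with $G_\emptyset=0$. Let $M_n$ be the $\theta$-part of $n^{-1/2}\sum_i s_i$.

**THEOREM 1.** *Assume (C1)–(C4). Then $(M_n,\hat\delta)\to_d(M,D)$, where $M\sim\mathrm N_p(0,J_{00})$ and $D\sim\mathrm N_q(\delta,K)$ are independent. Suppose that the model weights converge jointly with these variables:*

$$(M_n,\hat\delta,\{c_n(S)\})\to_d(M,D,\{c(S|D)\}).\tag{1}$$

*Put $\delta^*=\sum_Sc(S|D)G_SD$ and*

$$e=\begin{pmatrix}J_{00}^{-1}M\\0\end{pmatrix}+F(\delta-\delta^*).\tag{2}$$

*(a) For each $u$, $\sqrt n\{\mu^*(u)-\mu(\alpha_n,u)\}\to_d\Lambda(u)=\dot\mu(u)^te$. Also, $L_n\to_dL=e^t\Omega e$.*

*(b) If $\mathrm E|\delta^*|^2<\infty$, then, with $\mathrm{bias}=\mathrm E\delta^*-\delta$,*

$$\mathrm EL=r_0+\operatorname{Tr}\{A(\mathrm{bias}\,\mathrm{bias}^t+\operatorname{Var}\delta^*)\}.\tag{3}$$

*For a fixed model $S$ this is $r_0+\mathrm{risk}(S,\delta)$, where*

$$\mathrm{risk}(S,\delta)=\operatorname{Tr}\{A(I_q-G_S)\delta\delta^t(I_q-G_S)^t\}+\operatorname{Tr}(A\pi_S^tK_S\pi_S).\tag{4}$$

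*(c) If (M) holds as well, then (C3) need not be assumed, and $\mathrm EL_n\to\mathrm EL$.*

In the notation of CH, $\omega(u)=F^t\dot\mu(u)$, so that

$$\Lambda(u)=(\partial\mu(u)/\partial\theta)^tJ_{00}^{-1}M+\omega(u)^t(\delta-\delta^*).$$

When $\Omega=\int\dot\mu\dot\mu^t\,dW$ for a limiting measure $W$, we have $L=\int\Lambda^2\,dW$ and $A=\int\omega\omega^t\,dW$. The constant $r_0$ is the term $\int\tau_0^2\,dW$ that CH subtract. Thus the theorem contains their equations (11), (13), (17), and (18).

## 3. THE LIMIT OF THE WEIGHTED LOSS

### 3.1. Some Preliminary Geometry

Use the local parameter $h=\sqrt n(\alpha-\alpha_n)$ and the norm $\|h\|^2=h^tJh$. Every $h$ has unique coordinates $(a,d)$ such that

$$h=\begin{pmatrix}J_{00}^{-1}a\\0\end{pmatrix}+F(\delta-d).$$

Here $d=\sqrt n(\gamma-\gamma_0)$. Model $S$ therefore lies in the affine space $V_S=\{h:d_j=0\text{ for }j\notin S\}$, which does not depend on $n$.

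Multiplication gives $JF=\binom{0}{-K^{-1}}$, and hence $F^tJF=K^{-1}$. It follows that $a$ is the $\theta$-part of $Jh$. It also follows that, if a point $Z$ has coordinates $(M,D)$,

$$\|h-Z\|^2=(a-M)^tJ_{00}^{-1}(a-M)+(d-D)^tK^{-1}(d-D).\tag{5}$$

We read two facts from this identity.

First, the point of $V_S$ nearest to $Z$ has $a=M$ and $d=G_SD$. Indeed, $G_S$ is the $K^{-1}$-orthogonal projection onto the vectors supported on $S$. The nearest point and its squared distance from $Z$ are

$$g_S(Z)=\begin{pmatrix}J_{00}^{-1}M\\0\end{pmatrix}+F(\delta-G_SD),\qquad\|g_S(Z)-Z\|^2=D^tK^{-1}(I_q-G_S)D.\tag{6}$$

Second, let $Z\sim\mathrm N(0,J^{-1})$, with density proportional to $\exp(-\frac12\|Z\|^2)$. Taking $h=0$ in (5), that is, $a=0$ and $d=\delta$, factorizes this density. So $M\sim\mathrm N_p(0,J_{00})$ and $D\sim\mathrm N_q(\delta,K)$ are independent.

### 3.2. A Comparison Inequality

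Put

$$\lambda_n(h)=\ell_n(\alpha_n+h/\sqrt n)-\ell_n(\alpha_n),\qquad Z_n=J^{-1}n^{-1/2}\sum_i s_i,\qquad\hat h_S=\sqrt n(\hat\alpha_S-\alpha_n).$$

Take $r$ so small that $B(r)\subset\Theta$ lies in the neighborhood of (C2). Let $\varepsilon_n(r)$ be the supremum of $|h^t\{H_n(\alpha)-J\}h|$ over $\alpha\in B(r)$ and $\|h\|=1$. If $\alpha_n$ and $\alpha_n+h/\sqrt n$ lie in $B(r)$, Taylor's formula gives

$$\bigl|\,2\lambda_n(h)-\|Z_n\|^2+\|h-Z_n\|^2\,\bigr|\le\varepsilon_n(r)\|h\|^2.\tag{7}$$

Let $\mathcal E_n(r)$ be the event that $\varepsilon_n(r)\le\frac14$ and that $B(r)$ contains $\alpha_n$, all the $\hat\alpha_S$, and all the points $\alpha_n+g_S(Z_n)/\sqrt n$.

**LEMMA.** *On $\mathcal E_n(r)$,*

$$\|\hat h_S-g_S(Z_n)\|\le4\,\varepsilon_n(r)^{1/2}\,\|g_S(Z_n)\|.\tag{8}$$

**Proof.** Abbreviate to $\hat h$, $g$, and $\varepsilon$. The point $g$ is available in model $S$, so $\lambda_n(\hat h)\ge\lambda_n(g)$. By Pythagoras' theorem in $V_S$, and then by (7) at these two points,

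$$\|\hat h-g\|^2=\|\hat h-Z_n\|^2-\|g-Z_n\|^2\le\varepsilon(\|\hat h\|^2+\|g\|^2).$$

Hence

$$\|\hat h-g\|\le\sqrt\varepsilon\,(\|\hat h\|+\|g\|)\le\tfrac12\|\hat h-g\|+2\sqrt\varepsilon\,\|g\|.\qquad\blacksquare$$

### 3.3. Proof of Theorem 1(a) and (b)

By (C1) and the central limit theorem, $Z_n\to_dZ\sim\mathrm N(0,J^{-1})$. Together with (C3), this shows that the finitely many points in the definition of $\mathcal E_n$ tend to $\alpha_0$ in probability. Choose $r_n\to0$ so slowly that $B(r_n)$ contains them with probability tending to one. By (C2), $\varepsilon_n(r_n)\to_p0$, and the lemma gives

$$\hat h_S=g_S(Z_n)+o_p(1)\quad\text{for every }S.\tag{9}$$

Let $(M_n,D_n)$ be the coordinates of $Z_n$; the first agrees with the earlier definition of $M_n$. For the wide model $g_S(Z_n)=Z_n$, so $\hat\delta=D_n+o_p(1)$. Thus $(M_n,\hat\delta)\to_d(M,D)$. By (1), (6), and (9),

$$e_n=\sum_Sc_n(S)\hat h_S\to_de.$$

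On $\mathcal E_n(r_n)$, the mean value theorem gives

$$\bigl|\sqrt n\{\mu^*(u)-\mu(\alpha_n,u)\}-\dot\mu(u)^te_n\bigr|\le\Delta_n(u)\sum_S|c_n(S)|\,|\hat h_S|.$$

The last sum is $O_p(1)$. By (C4), $\Delta_n$ tends to zero at each $u$, and its $L^2(W_n)$ norm tends to zero in probability. The first fact gives the limit $\Lambda(u)$. The second, with the triangle inequality, gives $L_n^{1/2}=(e_n^t\Omega_ne_n)^{1/2}+o_p(1)$. This proves (a).

The two terms of (2) are independent, and the first has mean zero. Therefore

$$\mathrm EL=r_0+\mathrm E(\delta-\delta^*)^tA(\delta-\delta^*),$$

which is (3). For a fixed model, $\delta^*=G_SD$ has bias $-(I_q-G_S)\delta$ and variance $G_SKG_S^t=\pi_S^tK_S\pi_S$. This gives (4). ∎

**Remark 1.** Section 3.3 of CH writes the fixed-model risk in another form. Let $\tilde\pi_S$ extract the $p+|S|$ free coordinates, and put $\Gamma_S=\tilde\pi_S^t(\tilde\pi_SJ\tilde\pi_S^t)^{-1}\tilde\pi_S$. The linear part of the projection $g_S$ is $\Gamma_SJ$, so $g_S(Z)$ has variance $\Gamma_SJ\Gamma_S=\Gamma_S$. By (6), its mean is $F_S\delta$, where $F_S=F(I_q-G_S)$. Hence $\mathrm EL=\delta^tF_S^t\Omega F_S\delta+\operatorname{Tr}(\Omega\Gamma_S)$, as they state.

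**Remark 2.** Condition (C3) is automatic when $\Theta$ is convex and $\ell_n$ is concave, by the argument of Hjort and Pollard (1993). The point $h_0=(0,-\delta)$ belongs to every $V_S$. For large fixed $R$ and large $n$, (7) gives $\lambda_n(h)<\lambda_n(h_0)$ on the whole sphere $\|h\|=R$, with probability close to one. Concavity extends this inequality to all $\|h\|\ge R$.

## 4. CONVERGENCE OF THE EXPECTED LOSS

Some condition beyond (C1)–(C4) is needed for part (c). In unrestricted logistic regression with an intercept, all responses equal one with positive probability. No finite estimate then exists, so the expected loss on the linear predictor scale is not finite for any $n$. Under (M), the lemma supplies the required moment bound.

**Proof of Theorem 1(c).** If $\xi_i$ are independent and centered, with bounded fourth moments, expansion of the fourth power gives $\mathrm E(\sum_i\xi_i)^4=O(n^2)$. Call a sequence of events *rare* if its probabilities are $O(n^{-2})$. By Markov's inequality, $|n^{-1}\sum_i\xi_i|>\eta$ is rare for each $\eta>0$. We show that the complement of $\mathcal E_n(r)$ is rare for every sufficiently small fixed $r$.

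Outside a rare event, $n^{-1}\sum_i m_i(Y_i)$ is bounded by a constant. Then $H_n$ and

$$\psi_n(\alpha)=n^{-1}\{\ell_n(\alpha)-\ell_n(\alpha_n)\}$$

are Lipschitz on $\Theta$, with a constant $C$ that depends on neither $n$ nor $r$. There are three things to check.

1. By (C2) and the moment bound, $\mathrm EH_n(\alpha_0)\to J$. So $|H_n(\alpha_0)-J|>\eta$ is rare for each $\eta>0$. By the Lipschitz property, $\varepsilon_n(r)>\frac14$ is rare when $r$ is small.

2. By (M), there is $\kappa>0$ such that $\mathrm E\psi_n\le-3\kappa$ on $\{\alpha\in\Theta:|\alpha-\alpha_0|\ge r\}$ for large $n$. Cover this set by finitely many balls of radius $\kappa/C$ centered in it. The summands of $\psi_n$ are bounded by a constant times $m_i(Y_i)$. Hence, outside a rare event, $\psi_n\le-2\kappa$ at the centers and $\psi_n\le-\kappa$ throughout the set. But every model contains $\alpha_0$, so
$$\psi_n(\hat\alpha_S)\ge\psi_n(\alpha_0)\ge-C|\delta|/\sqrt n>-\kappa$$
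for large $n$. Thus all the $\hat\alpha_S$, which exist by compactness, lie in $B(r)$. This also proves (C3).

3. We have $\mathrm E\|Z_n\|^4=O(1)$, and $g_S$ is a fixed affine map. By Markov's inequality, $\alpha_n+g_S(Z_n)/\sqrt n\notin B(r)$ is rare.

On $\mathcal E_n(r)$, the lemma gives $\|\hat h_S\|\le3\|g_S(Z_n)\|$. Elsewhere, compactness gives $\|\hat h_S\|^4=O(n^2)$. Consequently,

$$\mathrm E\|\hat h_S\|^4\le81\,\mathrm E\|g_S(Z_n)\|^4+O(n^2)\,O(n^{-2})=O(1).\tag{10}$$

By the mean value theorem and (M), $L_n$ is at most a constant times $\sum_S\|\hat h_S\|^2$. So $\mathrm EL_n^2$ is bounded and $L_n$ is uniformly integrable. Part (a) now gives $\mathrm EL_n\to\mathrm EL$. ∎

## 5. SELECTION BY THE wFIC AND BY THE AIC

Define

$$\mathrm I^0(S)=\operatorname{Tr}\{A(I_q-G_S)(DD^t-K)(I_q-G_S)^t\},\qquad\mathrm{II}(S)=\operatorname{Tr}(A\pi_S^tK_S\pi_S).$$

A hat means that $D$ is replaced by $\hat\delta$, and that $A$ and $K$ are replaced by consistent estimators, with $\hat K$ positive definite. The criteria are

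$$\mathrm{wFIC}(S)=\max\{\hat{\mathrm I}^0(S),0\}+\widehat{\mathrm{II}}(S),\qquad\mathrm{AIC}(S)=2\ell_n(\hat\alpha_S)-2(p+|S|).$$

By Remark 1, the version of the wFIC in equation (9) of CH differs from this one only by a term common to all models.

**THEOREM 2.** *Assume (C1)–(C4). The following limits hold jointly with that of $(M_n,\hat\delta)$.*

*(a) We have $\mathrm{wFIC}(S)\to_d\max\{\mathrm I^0(S),0\}+\mathrm{II}(S)$. The untruncated limit $\mathrm I^0(S)+\mathrm{II}(S)$ has mean $\mathrm{risk}(S,\delta)$. If (M) holds and $\hat A$, $\hat K$, $\hat K^{-1}$ are bounded, the mean of the untruncated criterion converges to this value.*

*(b) We have $\mathrm{AIC}(S)-\mathrm{AIC}(S')\to_d\mathrm{aic}(S)-\mathrm{aic}(S')$, where*

$$\mathrm{aic}(S)=D^tK^{-1}G_SD-2|S|.$$

*If $A=\rho K^{-1}$ with $\rho>0$, then the untruncated wFIC and the AIC rank models identically in the limit, because*

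$$\mathrm I^0(S)+\mathrm{II}(S)=\rho\{D^tK^{-1}D-q-\mathrm{aic}(S)\}.\tag{11}$$

*(c) Condition (1) holds for AIC selection, and for weights that are continuous functions of the wFIC scores. It holds for wFIC selection if the limiting criterion has an almost surely unique minimizer. This is so whenever the numbers $\mathrm{II}(S)$ are distinct.*

**Proof.** The limit in (a) follows by continuous mapping, and its mean from $\mathrm E(DD^t-K)=\delta\delta^t$. Under the extra assumptions, the untruncated criterion is bounded in absolute value by a constant times $1+|\hat\delta|^2$. It is then uniformly integrable by (10).

For (b), insert (9) in (7) and use (6):

$$2\lambda_n(\hat h_S)=\|Z_n\|^2-D_n^tK^{-1}(I_q-G_S)D_n+o_p(1).$$

Taking differences gives the limit. If $A=K^{-1}$, the projection property of $G_S$ gives $\mathrm{II}(S)=|S|$ and $\mathrm I^0(S)=D^tK^{-1}(I_q-G_S)D-(q-|S|)$. This proves (11), since its left side is linear in $A$.

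Part (c) follows by continuous mapping once ties are excluded. Recall that a nonzero polynomial vanishes only on a Lebesgue null set. For $S\ne S'$, the symmetric matrix $K^{-1}(G_S-G_{S'})$ is nonzero, so limiting AIC ties have probability zero.

The limiting wFIC score of $S$ always equals one of two polynomials in $D$, namely $\mathrm{II}(S)$ and $\mathrm I^0(S)+\mathrm{II}(S)$. Both have mean $\mathrm{II}(S)$ under $\mathrm N_q(0,K)$. A tie of positive probability forces a polynomial belonging to $S$ to coincide with one belonging to $S'$. Taking these means gives $\mathrm{II}(S)=\mathrm{II}(S')$. ∎

**Remark 3.** Uniqueness is implicit in CH's definition of the limiting wFIC weights, and it cannot simply be dropped. Take $A=K=\hat K=I_2$, the two candidates $\{1\}$ and $\{2\}$, and $\hat A=\operatorname{diag}(1+(-1)^n/n,\,1)$. When both $|\hat\delta_j|<1$, the scores are $1+(-1)^n/n$ and $1$. On an event of positive limiting probability, the selected model therefore alternates with the parity of $n$, and (1) fails.

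## 6. GENERALIZED LINEAR MODELS

Suppose that $f_i(y,\alpha)=f(y,X_i\alpha)$, where the design matrices $X_i$ are bounded and $\Theta$ is compact and convex. Let a compact set $T$ contain all the $X_i\alpha$. On $T$, assume the following.

- The family $f(\cdot,\eta)$ is identifiable and has common support. It satisfies the first two Bartlett identities, with continuous information matrix $\mathcal I(\eta)$.
- The log-density is three times continuously differentiable in $\eta$. Its derivatives of orders one to three are bounded by $m(y)$, where $\sup_{\eta\in T}\mathrm E_\eta m^4<\infty$.

Assume also that $n^{-1}\sum_iX_i^t\mathcal I(X_i\alpha_0)X_i\to J$, positive definite.

Then (C1) holds by Lyapunov's condition. The matrix $H_n(\alpha_n)$ has mean tending to $J$ and variance $O(n^{-1})$, and $H_n$ has an $O_p(1)$ Lipschitz constant. This gives (C2).

For the separation in (M), consider the Kullback–Leibler divergence $\mathrm{KL}(\eta,\eta')$. It is positive off the diagonal, and lower semicontinuous by Fatou's lemma. By compactness, for each $s>0$ there is $k_s>0$ such that

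$$\mathrm{KL}(\eta,\eta')\ge k_s(|\eta-\eta'|^2-s)\quad\text{on }T\times T.$$

Since $\mathcal I$ is bounded and $J$ is positive definite, the eigenvalues of $n^{-1}\sum_iX_i^tX_i$ eventually exceed some $k>0$. Averaging over $i$ gives

$$n^{-1}\mathrm E\{\ell_n(\alpha_n)-\ell_n(\alpha)\}\ge k_s(k|\alpha-\alpha_n|^2-s).$$

Taking $s=kr^2/2$ proves the separation. Thus all the conditions on the likelihood hold, including (C3). Here are some examples.

1. In a GLM with known scale, $\eta$ is the linear predictor. It suffices that the natural parameter be an injective, three times continuously differentiable function of $\eta$, with values interior to the natural parameter space. One may take $m(y)=C(1+|y|)$. The link need not be canonical.
2. For normal or gamma responses with unknown scale, let $\eta$ also contain the scale parameter. Take $m(y)=C(1+y^2)$ or $m(y)=C(1+y+|\log y|)$, respectively.
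3. For the heteroskedastic normal model in Section 7.1 of CH, let $\eta$ consist of the mean and the log standard deviation. Take $m(y)=C(1+y^2)$.

For the loss on the linear predictor scale, $W_n$ puts mass $w_i/n$ at the $i$th covariate vector. The gradient $\dot\mu$ does not depend on $\alpha$, so (C4) reduces to CH's assumption that the weighted covariate moment matrix converges in probability. Bounded $w_i$ give the remaining requirement on $W_n$ in (M).

With CH's GLM weights and known scale, $\Omega=J$. Then $A=F^tJF=K^{-1}$, and (11) applies. An unknown scale is orthogonal to the regression coefficients, so its row of $F$ is zero, and again $A=K^{-1}$.

## 7. CONCLUDING COMMENTS

The limit formulas and the criterion are due to CH. They build on Hjort and Claeskens (2003a), and the weighted loss for linear models already appears in Hjort and Claeskens (2003b). None of their lemmas has been used here.

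The view of restricted likelihood estimators as projections goes back to Chernoff (1954); see also van der Vaart (1998, Ch. 16). Hansen (2016) uses it under local alternatives, with a trimmed loss. Comparing criterion values instead of solving equations is the method of Hjort and Pollard (1993) for convex criteria. Quadratic bounds with relative error, as in (7), are central to Spokoiny (2012). Our lemma is an elementary instance of these ideas.

The coordinates in (5) are the local parameter orthogonalization of Cox and Reid (1987). The reduction of the risk to that of estimating a normal mean parallels Magnus and Durbin (1999), and, for GLMs, De Luca, Magnus, and Peracchi (2018). The finite covering in Section 4 is that of Wald (1949). Moment convergence for likelihood estimators is treated much more generally by Ibragimov and Has'minskii (1981).

The saving comes from using two statements repeatedly. Identity (5) gives the submodel limits, the independence of $M$ and $D$, and the special role of $K^{-1}$. Inequality (8) gives the rate, the linearization, the AIC limit, and the uniform integrability, for all submodels and whether or not there are common parameters.

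Condition (M) is sufficient, and we do not claim that it is the weakest possible. Without it, Theorem 1(a) still gives $\lim_{t\to\infty}\lim_{n\to\infty}\mathrm E\min(L_n,t)=\mathrm EL$. Our results on expected loss concern quadratic loss only. The linex loss in Section 5 of CH would call for exponential moment bounds in place of (10).
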